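\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\nf}{\mathcal{F}}
\newcommand{\nr}{\mathbb{R}}
\newcommand{\nE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\optimal}{\mathcal{V}^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\triangleq}

\title{Nonparametric Online Learning Using Unregularized Interpolating Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take a wide ReLU network of fixed depth, feed it the last $\log^3 t$ observations of a time series, and train it to zero loss on the whole past, with no regularization. We prove that, in the neural tangent kernel regime, this strategy almost surely attains the best possible online loss on every bounded stationary ergodic process whose conditional variance is bounded away from zero. No mixing, bounded memory, density or smoothness is assumed. The reason is that noisy labels return as inputs, where they supply the regularization.

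Noise cannot be dispensed with. The same strategy fails on a perfectly predictable ergodic process, and so does interpolation with the least Lipschitz constant. Appending one irrelevant coin toss to each observation makes the strategy universal for all bounded stationary ergodic processes.
\end{abstract}

\section{Introduction}

In sequential prediction of a stationary ergodic process, the average loss of any strategy is asymptotically at least a constant $\optimal$ \cite{algoet}. The classical strategies that attain $\optimal$ on every such process average over past occurrences of the current pattern, and usually aggregate infinitely many experts as well \cite{GL,BBGO,MW}. Uziel \cite{uziel} proposed replacing them by a deep network. He considered exponentially $\beta$-mixing processes of bounded memory and empirical loss minimizers with a slowly growing Lipschitz constant, and his theorem states that their empirical loss tends to $\optimal$. He asked whether networks can reach $\optimal$ under ergodicity alone.

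That paper treats regularization as essential, and appeals to the ability of networks to reach zero training error only when $\optimal=0$. This is the natural view: interpolation should be safe without noise and dangerous with it. We show that for ergodic time series the opposite holds.

\begin{itemize}
\item \emph{With noise, interpolation is optimal} (Theorems~\ref{thm:main} and~\ref{thm:universal}). A standard wide ReLU network, trained to zero loss on a slowly growing context window, attains $\optimal$ on every persistently noisy stationary ergodic process. This class contains every ergodic signal observed through i.i.d.\ noise, and every nonconstant exponentially $\beta$-mixing Markov process of finite order. The underlying inequality does not even require stationarity.
\item \emph{Without noise, it can fail} (Theorem~\ref{thm:fail}). Every interpolation rule with a mild continuity property has a nonvanishing average loss on some ergodic process with $\optimal=0$.
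\item \emph{A coin restores universality} (Theorem~\ref{thm:universal}). If an independent fair bit is appended to each observation, the unregularized strategy attains $\optimal$ on every stationary ergodic process, for every continuous loss.
\end{itemize}

Consistent interpolation of noisy data is known as benign overfitting. For independent samples it has been studied in linear models \cite{BLLT} and for kernels in polynomially growing dimension \cite{LR,GMMM,BS}, under strong assumptions on the input distribution. We take from these works the idea that the high degree part of a kernel acts as a ridge penalty. In fixed dimension, interpolation with the Laplace or ReLU kernels is inconsistent \cite{RZ,HHLS}, although kernels with a deliberately added spike can be consistent \cite{HHLS}. In polynomially growing dimension, standard kernels learn only polynomials of bounded degree \cite{GMMM}, which rules out universality.

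We therefore need the range in between. The closest work there is by Medvedev, Vardi and Srebro \cite{MVS}. They exhibit benign overfitting in subpolynomial dimension for the Gaussian kernel and i.i.d.\ uniform points on the sphere, assuming a Gaussian universality ansatz. For dependent data, the results we know of concern linear models and impose conditions on the covariance across coordinates and across time \cite{NI,CHP}. To our knowledge, no consistency theorem was available for an interpolating network or kernel on a comparably general class of processes.

Two obstacles are specific to our setting. Ergodicity gives no control of the spectrum of the kernel under the law of a long window. Moreover, every label is part of later inputs, so one cannot condition on the design and treat the noise as independent of it. We handle both through one geometric fact: in the direction of its own innovations, each new window stands out from all the earlier ones.

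Section~\ref{sec:formulation} sets up the prediction game. Section~\ref{sec:components} describes the networks and develops the geometry of noisy windows. Section~\ref{sec:strategy} gives the strategy and proves its guarantees, and Section~\ref{sec:noiseless} treats noiseless processes.

\section{Nonparametric Online Learning}
\label{sec:formulation}

Let $\cX\eqdef[0,1]^n$, let $\cY$ be a compact subset of a Euclidean space, and let $u:\cY\times\cX\to[0,1]$ be a continuous loss. In round $t$ the player knows $X_1^{t-1}\eqdef(X_1,\ldots,X_{t-1})$, chooses $y_t\in\cY$, and pays $u(y_t,X_t)$. The observations are adapted to a filtration $(\nf_t)$. A stationary process is extended to negative times, and we then take $\nf_t=\sigma(X_s:s\le t)$.

\begin{thm}[\cite{algoet}]
For every stationary ergodic process and every strategy, a.s.,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tu(y_t,X_t)\ \ge\ \optimal\eqdef\nE\Big[\min_{y\in\cY}\nE[u(y,X_0)\mid\nf_{-1}]\Big].
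\]
\end{thm}

During \emph{epoch} $i$, that is, for $2^i\le t<2^{i+1}$, the network sees the last $d_i$ observations. Except in Section~\ref{sec:noiseless}, we assume
\begin{equation}\label{eq:window}
d_i/i\to\infty\qquad\text{and}\qquad(\log d_i)^2/i\to0 .
\end{equation}
The reader may keep $d_i=i^3$ in mind.

\begin{defn}[Persistent noise]
Let $\zeta_t\eqdef X_t-\nE[X_t\mid\nf_{t-1}]$ and $v_t\eqdef\nE[\norm{\zeta_t}^2\mid\nf_{t-1}]$. The process is \emph{persistently noisy} if, a.s.,
\[
v_*\eqdef\liminf_{i\to\infty}\ \min_{d_i<t\le2^{i+1}}\ \frac1{d_i}\sum_{j=1}^{d_i}v_{t-j}>0 .
\]
\end{defn}

This holds whenever $v_t$ is bounded below by a positive constant. An example is an arbitrary ergodic signal plus independent, nondegenerate i.i.d.\ noise, however small. So the condition implies no mixing.

With $d_i=i^3$, it also holds for every nonconstant stationary Markov process of finite order that is exponentially $\beta$-mixing. Indeed, $\nE v_0>0$, since otherwise $X_0$ would be a function of the arbitrarily remote past, hence constant. Also, $v_t$ is a bounded function of boundedly many observations. Split the sum into arithmetic progressions of step $\lceil i^{3/2}\rceil$. By mixing, each is within $e^{-ci^{3/2}}$ in total variation of an i.i.d.\ sample \cite{yu}. Hoeffding's inequality, a union bound over $t$ and the Borel--Cantelli lemma give $v_*\ge\nE v_0/2$.

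Conditions of this kind are needed even for zero training loss to be possible. Suppose $d_i\le Ci$ infinitely often, and take i.i.d.\ Bernoulli$(p)$ observations with $(1-p)^C\ge2^{-1/2}$. For all large such $i$, the all-zero window occurs before time $2^i$ with both continuations, so no function of the window fits the data. Under \eqref{eq:window} the same happens for a binary renewal process with polynomial tails, although it has $\optimal>0$ for the squared loss.

\begin{defn}
A strategy is \emph{universal} for a class of stationary ergodic processes if $\frac1T\sum_{t\le T}u(y_t,X_t)\to\optimal$ a.s.\ for each process in the class.
\end{defn}

\section{Components of the Strategy}
\label{sec:components}

\subsection{Interpolation in neural networks}

Consider a fully connected ReLU network with a fixed number $H\ge2$ of hidden layers. On unit inputs $z,z'$, its neural tangent kernel \cite{JGH,arora} is $\Theta_H(\ip z{z'})$, where $\Sigma_0(x)=\Theta_0(x)=x$ and
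\begin{gather*}
\Sigma_h=\kappa_1(\Sigma_{h-1}),\qquad\Theta_h=\Sigma_h+\Theta_{h-1}\,\kappa_0(\Sigma_{h-1}),\\
\kappa_0(x)=1-\tfrac1\pi\arccos x,\qquad\kappa_1(x)=x\kappa_0(x)+\tfrac1\pi\sqrt{1-x^2}.
\end{gather*}
Rescaling a kernel does not change its interpolants, so we work with $\kappa\eqdef\Theta_H/\Theta_H(1)$. The following lemma is essentially due to Chen and Xu \cite{CX}. It is the only property of $\kappa$ that our analysis uses.

\begin{lemma}\label{lem:kernel}
We have $\kappa(x)=\sum_{k\ge0}c_kx^k$ with $c_k\ge0$, $\sum_kc_k=1$, and
\[
c_k=\big(\alpha+(-1)^k\beta+O(1/k)\big)k^{-3/2}\qquad\text{for some }\alpha>\beta\ge0 .
\]
\end{lemma}

\begin{proof}
The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative and sum to one, which gives the first two claims. The first two coefficients of $\kappa_1$ are positive, so $\kappa_1$ maps the closed unit disc without the point $1$ into the open disc. Hence $\Theta_H$ is analytic on the closed disc except at $\pm1$.

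Near $1$, both $\kappa_0=1-\frac{\sqrt2}\pi\tau+O(\tau^3)$ and $\kappa_1=1-\tau^2+O(\tau^3)$ are analytic in $\tau=\sqrt{1-x}$. By induction $\Theta_h$ is analytic in $\tau$, with constant term $h+1$ and linear coefficient $-\frac{\sqrt2}\pi\binom{h+1}2$.

Near $-1$, both $\kappa_0=\frac{\sqrt2}\pi\tau+O(\tau^3)$ and $\kappa_1=O(\tau^3)$ are analytic in $\tau=\sqrt{1+x}$. So is $\Theta_h$. Its linear coefficient is $-\frac{\sqrt2}\pi$ for $h=1$, and each further layer multiplies it by $\kappa_0(\Sigma_{h-1}(-1))\in[0,1]$.

By Darboux's theorem \cite[Theorem 8.4]{szego}, the asymptotic expansion of the Taylor coefficients is obtained term by term from these two local expansions. Finally, $\binom{H+1}2>1$ gives $\alpha>\beta$.
\end{proof}

For a unit vector $z\in\nr^D$, let $\phi(z)\eqdef(\sqrt{c_k}\,z^{\otimes k})_{k\ge0}\in\bigoplus_k(\nr^D)^{\otimes k}$. Then $\ip{\phi(z)}{\phi(z')}=\kappa(\ip z{z'})$. A vector $q$ in this Hilbert space represents the function $q(z)\eqdef\ip q{\phi(z)}$. The norm of a function is the least norm of a vector representing it. Lemma~\ref{lem:kernel} and the inequality $1-x^k\le\min\{2,k(1-x)\}$ on $[-1,1]$ give
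\begin{equation}\label{eq:holder}
\norm{\phi(z)-\phi(z')}^2\le C\norm{z-z'} .
\end{equation}

Wide networks compute the interpolant of least norm, in the following sense.

\begin{lemma}[{\cite[Theorem 3.2]{arora}}]\label{lem:width}
Take $N$ unit inputs with bounded labels, whose kernel matrix has least eigenvalue at least $\lambda_0>0$, and a unit test point. Initialize the network with Gaussian weights in the parametrization of \cite{arora}, multiply its output by $s=1/\mathrm{poly}(1/\eps,\log(N/\delta))$, and train all layers to convergence by gradient flow on the squared loss. If the width is at least $\mathrm{poly}(1/s,H,1/\lambda_0,N,\log(1/\delta))$, then with probability at least $1-\delta$ the output at the test point is within $\eps$ of the least norm interpolant.
\end{lemma}

Let $z_1,\ldots,z_N$ be unit vectors with Gram matrix $G$, and suppose the kernel matrix $K=\sum_kc_kG^{\circ k}$ is invertible. Here $\circ$ is the entrywise product. Let $q_1,\ldots,q_N$ be the Gram--Schmidt orthonormalization of $\phi(z_1),\ldots,\phi(z_N)$, and put $\sigma_t\eqdef q_t(z_t)>0$. Thus $q_t(z_s)=0$ for $s<t$, and $\sigma_t$ is the distance from $\phi(z_t)$ to the span of its predecessors.

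For $b\in\nr^N$, let $\hat b_t$ be the value at $z_t$ of the least norm interpolant of $(z_s,b_s)_{s<t}$. It is linear in $b$. The least squared norm of an interpolant of all of $b$ is $\norm b_K^2\eqdef b^\top K^{-1}b$. Adding the $t$-th example changes the interpolant by $(b_t-\hat b_t)q_t/\sigma_t$. This gives the standard identity (see \cite{ZK} for the ridge version)
\begin{equation}\label{eq:identity}
\norm b_K^2=\sum_{t=1}^N\frac{(b_t-\hat b_t)^2}{\sigma_t^2}.
\end{equation}

\subsection{The innovation method}
\label{sec:innovation}

Consider one epoch, and write $T=2^{i+1}$, $d=d_i$ and $D=nd+1$. A window $W\in[0,1]^{nd}$ is given to the network with a bias coordinate and normalized:
\[
z(W)\eqdef\frac{(1,\ W/\sqrt{nd})}{\sqrt{1+\norm W^2/(nd)}}\in\nr^D .
\]
The denominator lies in $[1,\sqrt2]$. Put
\[
r\eqdef\frac d{\log T},\qquad\ell\eqdef\Big\lfloor\frac{\log T}{4\log r}\Big\rfloor,\qquad\lambda\eqdef\ell^{-1/2},\qquad\eps_T\eqdef\frac{(\log d)^2}{\log T}.
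\]
By \eqref{eq:window}, $r\to\infty$, $\ell\to\infty$, $\eps_T\to0$ and $d=T^{o(1)}$. For large $T$,
\begin{equation}\label{eq:params}
\ell\ge\frac{\log T}{5\log r},\qquad\frac{\log d}\ell\le5\eps_T,\qquad\binom{D+\ell}\ell\le\big(e(1+D/\ell)\big)^\ell\le r^{2\ell}\le\sqrt T,
\end{equation}
where we used $D/\ell\le10nr\log r$.

Fix $\theta\in(0,1)$. Below, $c$ and $C$ are positive constants depending only on $\theta$, $n$ and $H$. All statements are for sufficiently large $T$, with a deterministic threshold that may also depend on the schedule $(d_i)$.

\begin{defn}
A sequence of $N\le T$ unit vectors $z_t\in\nr^D$ is \emph{$\theta$-innovative} if for each $t$ there is a unit vector $w_t$ with
\[
\ip{w_t}{z_t}\ge\theta,\qquad|\ip{w_t}{z_s}|\le\delta\eqdef\frac6{\theta\sqrt r}\quad\text{for all }s<t .
\]
\end{defn}

\begin{lemma}\label{lem:innov}
Almost surely on the event $\{v_*>2n\theta\}$, the sequence $z(X_{t-d}^{t-1})$, $d<t<T$, is $\theta$-innovative in all but finitely many epochs.
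\end{lemma}

\begin{proof}
For $d<s\le t<T$ let $R_{ts}=\frac1{nd}\sum_{j=1}^d\ip{\zeta_{t-j}}{X_{s-j}}$. If $s<t$, this is an average of $d$ martingale differences bounded by $1$. Also, $R_{tt}-\frac1{nd}\sum_jv_{t-j}$ is an average of $d$ martingale differences bounded by $2$. By Azuma's inequality and a union bound, all these averages are at most $6/\sqrt r$ in absolute value, with probability at least $1-2T^{-2}$. This therefore holds a.s.\ in all large epochs.

Let $\tilde w_t=(0,\zeta_{t-d}^{t-1}/\sqrt{nd})$, which has norm at most $1$. On the given event, its inner product with the $t$-th input is eventually at least $(2\theta-6/\sqrt r)/\sqrt2\ge\theta$. In particular $\norm{\tilde w_t}\ge\theta$. Its inner products with earlier inputs are at most $6/\sqrt r$ in absolute value. Take $w_t=\tilde w_t/\norm{\tilde w_t}$.
\end{proof}

The next lemma is deterministic. It says that on an innovative sequence the kernel behaves, up to constant factors, as if it carried a ridge $\lambda$. Part (a) is a standard argument (cf.\ \cite{OS}), but it loses an unbounded factor against $\lambda$. We cannot afford such a factor, because the approximation error for an ergodic process may vanish arbitrarily slowly. Part (b) removes it.

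\begin{lemma}\label{lem:geometry}
Let $z_1,\ldots,z_N$ be $\theta$-innovative, and let $\rho\eqdef1-\theta^2/8$. Let $P$ be the orthogonal projection onto the symmetric tensors of orders at most $\ell$.
\begin{enumerate}
\item[(a)] $|\ip{z_s}{z_t}|\le\rho$ for $s\ne t$, and $K\succeq c(\log T)^{-1/2}I$.
\item[(b)] $\sigma_t^2\ge c\lambda$ for all $t$, and for all $b\in\nr^N$,
\[
\lambda\norm b_K^2\le C\big(\norm b_2^2+T\ell^{-2}\norm b_\infty^2\big).
\]
\item[(c)] $\sum_t\norm{Pq_t}^2\le\sqrt T$, and $\sigma_t^2\le C\lambda$ for all but at most $\sqrt T/\lambda$ indices $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $s<t$ we have $\norm{z_t\pm z_s}\ge\theta-\delta\ge\theta/2$, which gives the first claim. For $k\ge\log(2T)/\log(1/\rho)$, Gershgorin's theorem gives $G^{\circ k}\succeq I/2$. Multiply by $c_k$ and sum over these $k$.

(b) Fix an integer $k\ge k_0\eqdef120\ell/\theta^2$. Split each factor of $(\nr^D)^{\otimes k}$ as $\nr w_t\oplus w_t^\perp$. Let $\Pi_t$ project onto the sum of the products in which at least $\theta^2k/2$ factors equal $\nr w_t$. For a unit vector $z$, $\norm{\Pi_tz^{\otimes k}}^2$ is the probability that a $\mathrm{Bin}(k,\ip{w_t}z^2)$ variable is at least $\theta^2k/2$. Chernoff's bound and \eqref{eq:params} give
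\[
\norm{\Pi_tz_t^{\otimes k}}^2\ge1-e^{-\theta^2k/8}\ge1-e^{-\ell},\qquad
\norm{\Pi_tz_s^{\otimes k}}^2\le2^k\delta^{\theta^2k}\le r^{-\theta^2k/4}\le T^{-6}
\]
for $s<t$.

Let $\Gamma=G^{\circ k}+T^{-2}I=AA^\top$, with $A$ lower triangular. Then
\[
A_{tt}^2=\min_a\Big\{\Big\lVert z_t^{\otimes k}-\sum_{s<t}a_sz_s^{\otimes k}\Big\rVert^2+T^{-2}(1+\norm a_2^2)\Big\}.
\]
If $\norm a_2\ge T$, the expression is at least $1$. Otherwise $\norm a_1\le T^{3/2}$, and applying $\Pi_t$ shows that it is at least $(1-e^{-\ell}-1/T)^2$. On the other hand, $\sum_sA_{ts}^2=1+T^{-2}$. Hence the lower triangular matrix $B_k\eqdef A\circ A$ is close to the identity in the following sense: every row of $B_k-I$ has $\ell_1$ norm at most $1/\ell$. By the Neumann series,
\begin{equation}\label{eq:neumann}
\norm{B_k^{-1}b-b}_\infty\le2\norm b_\infty/\ell .
\end{equation}
Writing $A_s$ for the columns of $A$, we have
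\[
G^{\circ2k}+3T^{-2}I\ \succeq\ \Gamma\circ\Gamma=\sum_{s,s'}(A_s\circ A_{s'})(A_s\circ A_{s'})^\top\ \succeq\ B_kB_k^\top ,
\]
where the last step keeps the terms with $s=s'$.

Let $\Lambda=\sum_{k\ge k_0}c_{2k}$, so that $c\lambda\le\Lambda\le1$. Since $K\succeq3T^{-2}I$ by (a),
\begin{equation}\label{eq:mixture}
2K\succeq\sum_{k\ge k_0}c_{2k}B_kB_k^\top .
\end{equation}
The quantity $b^\top M^{-1}b=\sup_a(2a^\top b-a^\top Ma)$ is convex and decreasing in the positive definite matrix $M$. So $\norm b_K^2\le(2/\Lambda)\sup_k\norm{B_k^{-1}b}_2^2$, and \eqref{eq:neumann} gives the bound on $\norm b_K^2$.

Finally, $\sigma_t^2$ is the minimum of $a^\top Ka$ over vectors with $a_t=1$ and $a_s=0$ for $s>t$. For these vectors $(B_k^\top a)_t=(B_k)_{tt}\ge1/2$. So \eqref{eq:mixture} gives $\sigma_t^2\ge\Lambda/8$.

(c) The $q_t$ are orthonormal, and $P$ has rank $\binom{D+\ell}\ell\le\sqrt T$. This gives the first claim, so $\norm{Pq_t}^2>\lambda$ for at most $\sqrt T/\lambda$ indices. Moreover,
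\[
\sigma_t=\ip{q_t}{\phi(z_t)}\le\norm{Pq_t}+\Big(\sum_{k>\ell}c_k\Big)^{1/2}\le\norm{Pq_t}+C\sqrt\lambda .\qedhere
\]
\end{proof}

\section{Universal Strategy}
\label{sec:strategy}

Let $Y_t\in[0,1]$ be an $\nf_t$-measurable label revealed in round $t$, such as a coordinate of $X_t$. Write $m_t\eqdef\nE[Y_t\mid\nf_{t-1}]$ and $\xi_t\eqdef Y_t-m_t$.

In round $t$ of epoch $i$, with $d=d_i$, the training set consists of the pairs $(z(X_{s-d}^{s-1}),Y_s)$ with $d<s<t$. Let $f_t$ be the function of least norm among those minimizing the squared training error. The \emph{forecast} $\bar Y_t$ is $f_t(z(X_{t-d}^{t-1}))$, clipped to $[0,1]$. If the training set is empty, we set $\bar Y_t=0$. We analyze this infinitely wide network first and return to finite width afterwards.

In the next two lemmas, $z_1,\ldots,z_N$, with $N\le T$, are arbitrary random unit vectors in $\nr^D$ such that $z_t$ is $\nf_{t-1}$-measurable. They may depend on past labels in any way. We keep the conventions of Section~\ref{sec:innovation}.

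Lemma~\ref{lem:geometry} and \eqref{eq:identity} already imply that fitting the noise costs at most a constant per round. To show that the cost vanishes, we must bound $\norm\xi_K^2$ with leading constant exactly one. We do so by localizing the Gram--Schmidt functions.

\begin{lemma}\label{lem:noise}
Outside an event of probability at most $CT^{-1/4}$, if $z_1,\ldots,z_N$ is $\theta$-innovative then
\[
\sum_{t=1}^N\hat\xi_t^{\,2}/\sigma_t^2\le C\eps_TT/\lambda .
\]
\end{lemma}

\begin{proof}
The event that $z_1,\ldots,z_t$ is $\theta$-innovative belongs to $\nf_{t-1}$ and decreases with $t$. On it, $q_t$, $\sigma_t$ and $\hat\xi_t$ are $\nf_{t-1}$-measurable, and Lemma~\ref{lem:geometry} applies to the first $t$ vectors. In every sum below, the $t$-th term is set to zero off this event. Deterministic conclusions are drawn on the event that the whole sequence is innovative. Since $|\xi_t|\le1$, for every predictable sequence $a_t$ and every real $\gamma$,
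\begin{equation}\label{eq:exp}
\nE\exp\Big(\gamma\sum_ta_t\xi_t-\frac{\gamma^2}2\sum_ta_t^2\Big)\le1 .
\end{equation}

Let $j$ be the least even integer with $\rho^j\le d^{-3}$. Then $j\to\infty$, and $j/\ell\le C\eps_T$ by \eqref{eq:params}. Define
\[
h(z)\eqdef\sum_t\frac{\xi_t}{\sigma_t}\,q_t(z)\,\ip{z_t}z^j .
\]

\emph{Step 1: $h$ almost interpolates $\xi$.} We have $q_t(z_s)=0$ for $t>s$ and $q_s(z_s)=\sigma_s$. By Lemma~\ref{lem:geometry}(a), it follows that $h(z_s)=\xi_s+M_s(z_s)$, where
\[
M_s(z)\eqdef\sum_{t<s}\frac{\xi_t}{\sigma_t}\,q_t(z)\min\{|\ip{z_t}z|,\rho\}^j .
\]
The point $z_s$ depends on the noise in this sum, so we bound $M_s$ on the whole sphere. For a fixed unit $z$, Bessel's inequality gives $\sum_tq_t(z)^2\le1$. So the coefficients of the $\xi_t$ are predictable, and their squares sum to at most $V\eqdef C\rho^{2j}/\lambda$. By \eqref{eq:exp}, the event $|M_s(z)|>x$ has probability at most $2e^{-x^2/(2V)}$.

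By \eqref{eq:holder}, $|M_s(z)-M_s(z')|\le T^2\norm{z-z'}^{1/2}$. The sphere has a $T^{-6}$-net of size at most $(3T^6)^D\le e^{Cd\log T}$. Take a union bound over the net and over $s$. With probability at least $1-1/T$,
\[
\sup_{s,z}|M_s(z)|\le C\sqrt{Vd\log T}+1/T\le C/d ,
\]
since $1/\lambda\le\log T\le d$. By Lemma~\ref{lem:geometry}(b), the error vector $\Delta=(h(z_s)-\xi_s)_s$ satisfies
\begin{equation}\label{eq:delta}
\norm\Delta_K^2\le CT/(\lambda d^2).
\end{equation}

\emph{Step 2: the norm of $h$.} Let $q_{t,k}$ be the component of $q_t$ of order $k$, and put
\[
S_k\eqdef\sum_t\frac{\xi_t}{\sigma_t}\,q_{t,k}\otimes z_t^{\otimes j}.
\]
Then $h(z)=\sum_k\sqrt{c_k}\,\ip{S_k}{z^{\otimes(k+j)}}$. As $j$ is large, every $c_{k+j}$ is positive, and so
\[
\norm h^2\le\sum_k\frac{c_k}{c_{k+j}}\norm{S_k}^2 .
\]
The vectors $q_t\otimes z_t^{\otimes j}$ are orthonormal because the $q_t$ are. Hence
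\[
\sum_k\norm{S_k}^2=\sum_t\xi_t^2/\sigma_t^2\le CT/\lambda .
\]

For $k>\ell$, Lemma~\ref{lem:kernel} gives $c_k/c_{k+j}\le1+Cj/\ell\le1+C\eps_T$, since $j$ is even. For $k\le\ell$ the ratio is at most $C\ell^{3/2}$. Orthogonality of martingale differences and Lemma~\ref{lem:geometry}(b,c) give
\[
\nE\sum_{k\le\ell}\norm{S_k}^2\le\nE\sum_t\norm{Pq_t}^2/\sigma_t^2\le C\sqrt T/\lambda .
\]
So $\sum_{k\le\ell}\norm{S_k}^2\le T^{3/4}/\lambda$ with probability at least $1-CT^{-1/4}$. In that case $\norm h^2\le\sum_t\xi_t^2/\sigma_t^2+C\eps_TT/\lambda$. Now use $\norm\xi_K\le\norm h+\norm\Delta_K$, \eqref{eq:delta} and $1/d\le\eps_T$ to get
\begin{equation}\label{eq:sharp}
\norm\xi_K^2\le\sum_t\xi_t^2/\sigma_t^2+C\eps_TT/\lambda .
\end{equation}

\emph{Step 3: from the norm to the forecasts.} Let $Q=\sum_t\hat\xi_t^{\,2}/\sigma_t^2$ and $a_t=\hat\xi_t/\sigma_t^2$. Expanding \eqref{eq:identity} for $b=\xi$ and using \eqref{eq:sharp} gives
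\[
Q\le2\sum_ta_t\xi_t+C\eps_TT/\lambda .
\]
Apply \eqref{eq:exp} with $\gamma=c\lambda/2$, where $\sigma_t^2\ge c\lambda$. With probability at least $1-1/T$,
\[
\sum_ta_t\xi_t\le\frac\gamma2\sum_ta_t^2+\frac{\log T}\gamma\le\frac Q4+\frac{C\log T}\lambda .
\]
The last two displays prove the lemma.
\end{proof}

We now obtain a finite sample bound. Here $\bar Y_t$ denotes the value $\hat Y_t$ clipped to $[0,1]$.

\begin{lemma}\label{lem:oracle}
Outside an event of probability at most $CT^{-1/4}$, if $z_1,\ldots,z_N$ is $\theta$-innovative, then for every function $g$ of finite norm with $\max_t|g(z_t)|\le2$,
\[
\sum_{t=1}^N(\bar Y_t-m_t)^2\le C\Big(\sum_{t=1}^N(g(z_t)-m_t)^2+\norm g^2+T\,\frac{(\log d)^2}{\log T}\Big).
\]
\end{lemma}

\begin{proof}
By linearity, $\hat Y_t-m_t=(\hat m_t-m_t)+\hat\xi_t$, and clipping can only reduce the distance to $m_t$. The exceptional indices in Lemma~\ref{lem:geometry}(c) contribute at most $\sqrt T/\lambda\le\eps_TT$. By \eqref{eq:identity} and Lemma~\ref{lem:noise}, the others contribute at most
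\[
C\lambda\sum_t\frac{(\hat m_t-m_t)^2+\hat\xi_t^{\,2}}{\sigma_t^2}\le C\lambda\norm m_K^2+C\eps_TT .
\]
Let $b_t=m_t-g(z_t)$. Then $\norm m_K\le\norm g+\norm b_K$ and $\norm b_\infty\le3$. Apply Lemma~\ref{lem:geometry}(b), noting that $\ell^{-2}\le C\eps_T$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume \eqref{eq:window}, and let $(X_t)$ be persistently noisy, but not necessarily stationary. The following hold a.s.
\begin{enumerate}
\item[(i)] For all large $t$, the training error of $f_t$ is zero.
\item[(ii)] There is a finite $C$, depending only on $v_*$, $n$ and $H$, such that for every $k$ and every continuous $g:\cX^k\to[0,1]$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t\le T}(\bar Y_t-m_t)^2\le C\limsup_{T\to\infty}\frac1T\sum_{k<t\le T}\big(g(X_{t-k}^{t-1})-m_t\big)^2 .
\]
\item[(iii)] If $(X_t)$ is stationary and ergodic and $Y_t=\psi(X_t)$ for a measurable $\psi:\cX\to[0,1]$, then $\frac1T\sum_{t\le T}(\bar Y_t-m_t)^2\to0$.
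\end{enumerate}
\end{thm}

\begin{proof}
It suffices to work on the event $\{v_*>2n\theta\}$ for a fixed rational $\theta$. In epoch $i$, apply the preceding lemmas to all the windows of length $d=d_i$ at times $d<t<2^{i+1}$. At the times that belong to the epoch, the forecasts in Lemma~\ref{lem:oracle} are those of the strategy. The failure probabilities $C2^{-i/4}$ are summable. So a.s., in all large epochs, the inputs are innovative and the bound of Lemma~\ref{lem:oracle} holds. Lemma~\ref{lem:geometry}(a) now gives (i).

For (ii), fix $g$ and $\eps\in(0,1)$. For $z\in\nr^D$, let $\omega(z)$ consist of the bias coordinate of $z$ and of $\sqrt{nd}$ times its last $nk$ coordinates. Then
\[
\omega\big(z(X_{t-d}^{t-1})\big)=(a,\,aX_{t-k}^{t-1})\qquad\text{for some }a\in[2^{-1/2},1].
\]
The compact set $\{(a,ax):a\in[2^{-1/2},1],\ x\in\cX^k\}$ does not depend on $d$. Choose $k_1$ such that $c_l>0$ for all $l\ge k_1$. Approximate the continuous function $(a,ax)\mapsto a^{-k_1}g(x)$ on this set by a polynomial, and multiply by $a^{k_1}$. This gives a polynomial $p$, independent of $d$, with $|p(a,ax)-g(x)|\le\eps$ and with no monomial of degree below $k_1$.

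A monomial of degree $l$ in $z$ has squared norm at most $1/c_l$. Therefore $\norm{p\circ\omega}^2=O(d^{\deg p})=o(2^i)$. Lemma~\ref{lem:oracle}, applied to $p\circ\omega$, gives
\[
\sum_{2^i\le t<2^{i+1}}(\bar Y_t-m_t)^2\le C\sum_{k<t<2^{i+1}}\big(g(X_{t-k}^{t-1})-m_t\big)^2+C\eps^22^i+o(2^i).
\]
Sum over the epochs that start by time $T$, divide by $T$, and let $T\to\infty$ and then $\eps\to0$.

For (iii), fix $\eps>0$. By martingale convergence and the density of continuous functions in $L^2$, there are $k$ and a continuous $g:\cX^k\to[0,1]$ with $\nE(g(X_{-k}^{-1})-m_0)^2\le\eps$. By the ergodic theorem, the right side of (ii) is then a.s.\ at most $C\eps$. Since $C$ does not depend on $g$, we may let $\eps\to0$ along a sequence.
\end{proof}

For $n=1$ and the squared loss, the player takes $Y_t=X_t$ and plays $\bar Y_t$. We have
\[
(\bar Y_t-X_t)^2=(\bar Y_t-m_t)^2-2(\bar Y_t-m_t)\xi_t+\xi_t^2 .
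\]
By Theorem~\ref{thm:main}(iii), the martingale law of large numbers and the ergodic theorem, the average online loss tends to $\nE\xi_0^2=\optimal$, while the training loss is eventually zero.

For a general loss, the networks forecast the losses of the actions. Fix a dense sequence $(y^a)_{a\ge1}$ in $\cY$, and let $\bar Y_t^a$ be the forecast for the label $u(y^a,X_t)$. For a probability measure $\nu$ on $\cX$, write $U_\nu(y)=\int u(y,x)\,\nu(dx)$. In round $t$ the player picks $\nu_t$ that minimizes
\[
\sum_{a\le t}2^{-a}\,|U_\nu(y^a)-\bar Y_t^a|
\]
to within $1/t$, and plays $y_t$ that minimizes $U_{\nu_t}$ to within $1/t$. Both choices are made measurable by taking the first suitable element of a fixed dense sequence.

\begin{thm}\label{thm:universal}
Assume \eqref{eq:window}, and let $u$ be any continuous loss.
\begin{enumerate}
\item[(i)] The strategy is universal for persistently noisy stationary ergodic processes.
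\item[(ii)] If the player appends an independent fair bit to every observation, the strategy is universal for all stationary ergodic processes in $\cX$.
\item[(iii)] Both statements remain true when the forecasts in round $t$ come from freshly initialized networks of width $\mathrm{poly}(t)$, trained as in Lemma~\ref{lem:width}.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $\mu_t$ be the conditional law of $X_t$ given $\nf_{t-1}$. By the choice of $\nu_t$,
\[
\sum_{a\le t}2^{-a}|U_{\nu_t}(y^a)-U_{\mu_t}(y^a)|\le2\sum_{a\le t}2^{-a}|\bar Y_t^a-U_{\mu_t}(y^a)|+\frac1t .
\]
Apply Theorem~\ref{thm:main}(iii) for each $a$ and use dominated convergence over $a$. The right side a.s.\ tends to zero in Ces\`aro mean. The functions $U_\nu$ are equicontinuous on the compact set $\cY$, so the same is true of $\sup_y|U_{\nu_t}(y)-U_{\mu_t}(y)|$. It is then also true of $U_{\mu_t}(y_t)-\min_yU_{\mu_t}(y)$.

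The variables $u(y_t,X_t)-U_{\mu_t}(y_t)$ are bounded martingale differences, so their averages vanish a.s. By the ergodic theorem, the averages of $\min_yU_{\mu_t}(y)$ tend to $\optimal$.

(ii) The product of an ergodic process and an independent i.i.d.\ process is ergodic. The enlarged process has $v_t\ge1/4$, and by independence it has the same $\optimal$. Apply (i).

(iii) By Lemma~\ref{lem:geometry}(a), the least eigenvalue of the kernel matrix in round $t$ is a.s.\ at least $1/t$ for all large $t$. In the other rounds the player may act arbitrarily. Apply Lemma~\ref{lem:width}, conditionally on the data, to each of the $t$ networks, with accuracy $1/t$ and failure probability $t^{-3}$. By the Borel--Cantelli lemma, all forecasts are eventually within $1/t$ of the $\bar Y_t^a$. This does not affect the proof of (i).
\end{proof}

\section{Noiseless Processes}
\label{sec:noiseless}

It may seem that the coin is superfluous when there is no noise to overfit. We show that it is not. Let $n=1$, $Y_t=X_t$ and $u(y,x)=(y-x)^2$.

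\begin{defn}
A rule that maps finite training sets in $[0,1]^d\times[0,1]$ to functions $f$ on $[0,1]^d$ is a \emph{regular interpolation rule} if, for all $d$, $N$ and $\eps>0$, there is $\eta(d,N,\eps)>0$ with the following property. Whenever there are at most $N$ inputs, pairwise at distance at least $\eps$ in the maximum norm, $f$ fits the data exactly, and $|f(W)-f(W')|\le1/8$ for $\norm{W-W'}_\infty\le\eta(d,N,\eps)$.
\end{defn}

Our rule is regular. Indeed, $z(\cdot)$ is continuous and injective with a positive bias coordinate, so separated inputs have $|\ip{z_s}{z_t}|$ bounded away from $1$. The argument of Lemma~\ref{lem:geometry}(a) then bounds the norm of the interpolant, and \eqref{eq:holder} applies. Any interpolant whose Lipschitz constant is within a fixed factor of the least possible is also regular, since the least constant is at most $1/\eps$.

The construction below lets the inputs converge very quickly to a few mislabeled points. This device is familiar from counterexamples for the nearest neighbor rule \cite{blanchard}. We realize it with the sliding windows of a process driven by an odometer, a system also used for counterexamples in \cite{GMY}.

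\begin{thm}\label{thm:fail}
For every regular interpolation rule and all window lengths $1\le d_i=o(2^i)$, there is a stationary ergodic process in $[0,1]$ with $\optimal=0$ on which the rule, refitted to all past windows in every round, satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T(y_t-X_t)^2\ge\frac1{32}\qquad\text{a.s.}
\]
\end{thm}

\begin{proof}
We build sequences $x_k:\mathbb Z\to[0,1]$ and tolerances $\tau_k>0$. The period $M_k$ of $x_k$ is a power of two, and $x_k$ takes $M_k$ distinct values. We start from $x_0\equiv1/4$, $M_0=1$ and $\tau_0=1/32$, and require the following for $k\ge1$.
\begin{enumerate}
\item[(A)] $M_k\ge2^{k+3}M_{k-1}^2$ and $\tau_k\le\tau_{k-1}/2$. The value $x_k(a)$ is within $\tau_{k-1}/2$ of $x_{k-1}(a)$, except at $M_{k-1}$ \emph{flipped} residues modulo $M_k$. There it is within $\tau_{k-1}/2$ of $1-x_{k-1}(a)$.
\item[(B)] Let $N=M_k/4$, and let $0\le U<N/2$ be an integer. If $|X_t-x_k(U+t)|\le\tau_k$ for $1\le t<2N$, then $|y_t-X_t|\ge1/4$ for $N\le t<2N$.
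\end{enumerate}
By (A), every number within $\tau_k$ of a value of $x_k$ lies within $1/32$ of $1/4$ or of $3/4$. We call these two intervals \emph{bands}. They are $7/16$ apart.

\emph{The inductive step.} Take $N=2^i$ large, $M_k=4N$ and $d=d_i$. For each residue $b$ modulo $M_{k-1}$, choose $a_b\equiv b$ so that the intervals $[a_b-d,a_b]$ are disjoint and contained in $(N/2,N-d)$. This is possible because $d=o(N)$. Let $\gamma$ be the least gap between distinct numbers of the form $x_{k-1}(a)$ or $1-x_{k-1}(a)$. Put
\[
p_0=\tfrac14\min\{\gamma,\tau_{k-1}\},\qquad p_{a+1}=\tfrac12\min\{p_a,\ \eta(d,4N,p_a/4)\}.
\]
Define $x'$ on $[0,4N)$ by modifying $x_{k-1}$ in two steps. First replace the value at each $a_b$ by $1-x_{k-1}(a_b)$. Then add $p_a$ at every position $a$ outside the blocks $[a_b-d,a_b-1]$, and call these positions \emph{marked}. Write $W(a)=(x'(a-d),\ldots,x'(a-1))$, and fix $a\in[N,3N)$.

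We claim that the windows $W(a')$, $d\le a'<a$, are pairwise at distance at least $p_{a-d-1}/2$. The value of $x'$ at a marked position $s$ differs by at least $p_s/2$ from its value at any other position. If $a'$ is not one of the $a_b$, then $W(a')$ contains a marked position $s\le a-d-1$. This is its first position or, if that lies in a block, the position $a_b$ following the block. Finally, two different windows $W(a_b)$ differ by at least $\gamma$ in their last coordinate. This proves the claim.

Let $b\equiv a$ modulo $M_{k-1}$. Neither $W(a)$ nor $W(a_b)$ contains a flipped position, so $\norm{W(a)-W(a_b)}_\infty\le p_{a-d}$. Their labels $x'(a)$ and $x'(a_b)$ lie in different bands.

Set $\tau_k=p_{4N}/16$. Obtain $x_k$ by moving the values of $x'$ by at most $\tau_k$ to make them distinct, and extending periodically. Then (A) holds.

In the situation of (B), put $a=U+t$. The distances between observed windows differ from those above by at most $p_{4N}/4$. So the training inputs are $p_{a-d-1}/4$-separated. They include the window preceding position $a_b$, because $U+d<a_b<a$. The current window is within $2p_{a-d}\le\eta(d,4N,p_{a-d-1}/4)$ of that one. Hence $y_t$ is within $1/8$ of the wrong band, which proves (B).

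\emph{The process.} Let $U$ be a Haar distributed $2$-adic integer, and put $X_t=\lim_kx_k(U+t)$. By (A) and the Borel--Cantelli lemma, each position is a.s.\ flipped only finitely often, so the limit exists. Thus $X_t=F(U+t)$ for a bounded measurable $F$. The process is stationary and ergodic, since $U\mapsto U+1$ is ergodic. Translation is continuous in $L^2$, so $X_{-2^i}\to X_0$ in $L^2$. Hence $X_0$ is determined by the past and $\optimal=0$.

The events $\{U\bmod M_k<M_k/8\}$, $k\ge1$, have probability $1/8$ and depend on disjoint triples of binary digits. So infinitely many of them occur a.s. The probability that one of $U+1,\ldots,U+M_k$ is flipped at a stage $l>k$ is at most
\[
\sum_{l>k}M_kM_{l-1}/M_l\le2^{-k}.
\]
If there is no such flip, then $|X_t-x_k(U+t)|\le\tau_k$ for $1\le t\le M_k$. Therefore (B) applies a.s.\ for infinitely many $k$. Each time, the loss over the first $2N$ rounds is at least $N/16$.
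\end{proof}

\section{Conclusions}

Deep networks can attain $\optimal$ under ergodicity alone, and they need neither a Lipschitz constraint nor an array of experts to do so. A noisy time series regularizes the network that memorizes it, provided that the context window is more than logarithmically long. A noiseless one need not. On the process of Theorem~\ref{thm:fail}, appending coin tosses that carry no information about the future lowers the limit superior of the average loss from at least $1/32$ to zero.

Several questions remain. Our networks operate in the kernel regime, and we do not know what happens when they learn features. The first condition in \eqref{eq:window} is necessary for Theorem~\ref{thm:main}(i), but the second comes from the net in Lemma~\ref{lem:noise}, and it may be that $\log d_i=o(i)$ suffices. Finally, we have not determined how the least squares fit behaves on processes that have $\optimal>0$ but are not persistently noisy.

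\begin{thebibliography}{99}

\bibitem{algoet}
P.~Algoet.
The strong law of large numbers for sequential decisions under uncertainty.
{\em IEEE Transactions on Information Theory}, 40(3):609--633, 1994.

\bibitem{arora}
S.~Arora, S.~Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang.
On exact computation with an infinitely wide neural net.
In {\em NeurIPS}, 2019. arXiv:1904.11955.

\bibitem{BLLT}
P.~Bartlett, P.~Long, G.~Lugosi, and A.~Tsigler.
Benign overfitting in linear regression.
{\em Proceedings of the National Academy of Sciences}, 117(48), 2020.

\bibitem{BS}
D.~Barzilai and O.~Shamir.
Generalization in kernel regression under realistic assumptions.
In {\em ICML}, 2024.

\bibitem{BBGO}
G.~Biau, K.~Bleakley, L.~Gy\"orfi, and G.~Ottucs\'ak.
Nonparametric sequential prediction of time series.
{\em Journal of Nonparametric Statistics}, 22(3):297--317, 2010.

\bibitem{blanchard}
M.~Blanchard.
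Universal online learning: an optimistically universal learning rule.
In {\em COLT}, 2022.

\bibitem{CHP}
A.~Carriero, F.~Huber, and D.~Pettenuzzo.
Double descent and benign overfitting in macroeconomic forecasting.
arXiv:2605.15358, 2026.

\bibitem{CX}
L.~Chen and S.~Xu.
Deep neural tangent kernel and Laplace kernel have the same RKHS.
In {\em ICLR}, 2021.

\bibitem{GMMM}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari.
Linearized two-layers neural networks in high dimension.
{\em The Annals of Statistics}, 49(2), 2021.

\bibitem{GL}
L.~Gy\"orfi and G.~Lugosi.
Strategies for sequential prediction of stationary time series.
In {\em Modeling Uncertainty}, pages 225--248. Springer, 2005.

\bibitem{GMY}
L.~Gy\"orfi, G.~Morvai, and S.~Yakowitz.
Limits to consistent on-line forecasting for ergodic time series.
{\em IEEE Transactions on Information Theory}, 44(2), 1998.

\bibitem{HHLS}
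M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart.
Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension.
In {\em NeurIPS}, 2023. arXiv:2305.14077.

\bibitem{JGH}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In {\em NeurIPS}, 2018.

\bibitem{LR}
T.~Liang and A.~Rakhlin.
Just interpolate: Kernel ``ridgeless'' regression can generalize.
{\em The Annals of Statistics}, 48(3), 2020.

\bibitem{MVS}
M.~Medvedev, G.~Vardi, and N.~Srebro.
Overfitting behaviour of Gaussian kernel ridgeless regression: Varying bandwidth or dimensionality.
arXiv:2409.03891, 2024.

\bibitem{MW}
G.~Morvai and B.~Weiss.
Nonparametric sequential prediction for stationary processes.
{\em The Annals of Probability}, 39, 2011.

\bibitem{NI}
S.~Nakakita and M.~Imaizumi.
Benign overfitting in time series linear models with over-parameterization.
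arXiv:2204.08369, 2022.

\bibitem{OS}
S.~Oymak and M.~Soltanolkotabi.
Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks.
{\em IEEE Journal on Selected Areas in Information Theory}, 1(1), 2020.

\bibitem{RZ}
A.~Rakhlin and X.~Zhai.
Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon.
In {\em COLT}, 2019.

\bibitem{szego}
G.~Szeg\H{o}.
{\em Orthogonal Polynomials}.
American Mathematical Society, 4th edition, 1975.

\bibitem{uziel}
G.~Uziel.
Nonparametric online learning using Lipschitz regularized deep neural networks.
arXiv preprint, 2019.

\bibitem{yu}
B.~Yu.
Rates of convergence for empirical processes of stationary mixing sequences.
{\em The Annals of Probability}, 22(1):94--116, 1994.

\bibitem{ZK}
F.~Zhdanov and Y.~Kalnishkan.
An identity for kernel ridge regression.
{\em Theoretical Computer Science}, 473, 2013.

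\end{thebibliography}
\end{document}
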